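\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cond}[thm]{Condition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Skew}{Skew}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\tU}{\widetilde U}
\newcommand{\hA}{\widehat A}
\newcommand{\bA}{\bar A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{The warm-started algebraic Stiefel logarithm for all $\beta$-metrics:\\ a radius of convergence that is optimal for $\beta\geq1$}
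\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many computations with orthonormal frames rely on the Riemannian logarithm of the Stiefel manifold $\St(n,p)$. In 2024, Mataigne, Zimmermann and Miolane extended a matrix-algebraic method for this map, for $n\geq2p$, to the $\beta$-metrics of H\"uper et al. They bounded its linear rate for $\beta>\frac14$, assuming that all iterates stay small. In this paper, we treat every $\beta>0$ under an assumption on the endpoints alone: $\|U-\tU\|_2<r_\beta$, where $r_\beta=\sqrt2$ for $\beta\leq1$ and $r_\beta=2\sin\frac{\pi}{4\beta}$ for $\beta\geq1$. The minimal geodesic is then unique, and the backward iteration converges linearly to it after a warm start of $\mathcal O(\sqrt p)$ steps. The constants depend only on $\beta$ and on $r_\beta-\|U-\tU\|_2$. For $\beta\geq1$ and $p\geq2$, which covers the Euclidean metric, no initialization achieves a larger radius. For $p\geq4$, we also find the exact leading term of the worst-case rate when the size $\delta$ of the logarithm is small. It is $\delta^4/60$ for the Euclidean metric, where the earlier bound is about $32\delta^4$.
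\end{abstract}

\section{Introduction}
Averaging, interpolating or clustering data on a Riemannian manifold starts from minimal geodesics between pairs of points. On the Stiefel manifold \cite{EAS}, a closed formula for these curves is not to be expected \cite{WL}, and they are computed by iteration. This raises two questions. The \emph{geodesic endpoint problem} asks for some geodesic between two points $U$ and $\tU$. The \emph{logarithm problem} asks for a shortest one.

The Euclidean and the canonical metric are the members $\beta=1$ and $\beta=\frac12$ of a family introduced in \cite{HMS}. Besides shooting and optimization methods \cite{Ng1,Sutti,ZH}, there is a matrix-algebraic method. It was designed for the canonical metric in \cite{Rent,Zim,ZH} and carried over to the family by Mataigne, Zimmermann and Miolane \cite{MZM}. Their main theorem bounds the rate of the \emph{backward} iteration for $\beta>\frac14$, provided that the iterates remain small. It does not say for which endpoints this happens, nor whether the limit is minimal. They estimate a radius of convergence from experiments, and they leave two matters to future work: an initialization that enlarges this radius, and an explanation of their \emph{accelerated forward} iteration.

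\paragraph{Original contribution}
Let $n\geq2p$ and
\begin{equation}\label{eq:radius}
r_\beta:=2\sin\frac{\pi}{4\max(1,\beta)} .
\end{equation}
For every $\beta>0$ and $\|U-\tU\|_2<r_\beta$, we show that the logarithm is unique and is an attracting fixed point of the backward iteration. A warm start of $\mathcal O(\sqrt p)$ steps reaches its basin of attraction (Theorem~\ref{thm:main}). The constants in this result depend only on $\beta$ and on the gap to $r_\beta$, but we do not compute them. For $\beta\geq1$ and $p\geq2$, the radius is optimal among all initializations and all forward and backward variants (Theorem~\ref{thm:limit}). Wherever the rate bound of \cite{MZM} applies, we lower the resulting bound on the asymptotic rate by a factor of at least $16$. For $p\geq4$, we find the best leading constant for nearby endpoints (Theorem~\ref{thm:rate}).

Two further results concern forward iterations. We compute their rates for nearby endpoints (Proposition~\ref{prop:forward}). For $\beta\leq\frac12$, we give one whose residual tends to zero for every pair of endpoints, though it may not find a minimal geodesic. No such variant exists for $\beta>\frac12$ and $p\geq2$ (Theorem~\ref{thm:limit}).

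\paragraph{Organization}
Section~\ref{sec:background} fixes the geometric setting and Section~\ref{sec:art} reviews the known guarantees. Section~\ref{sec:main} introduces the warm start and contains the convergence analysis. Section~\ref{sec:beyond} treats distant endpoints. The geometric estimates are proved in Appendix~\ref{app}.

\paragraph{Notations}
We write $\Skew(p)$ for the real skew-symmetric $p\times p$ matrices and set $E:=[I_p\ \,0]^T\in\mathbb R^{2p\times p}$. The spectral norm is $\|\cdot\|_2$. Without a subscript, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For $V\in\SO(m)$, $\log V$ is a real skew-symmetric logarithm with $\|\log V\|_2\leq\pi$. It is the principal one unless $-1$ is an eigenvalue, and $\|\log V\|$ is the length of a shortest curve from $I$ to $V$ in $\SO(m)$. Finally, $\ad_XY:=[X,Y]$ and $\sinc x:=\sin(x)/x$.

\section{Background on the Stiefel manifold}\label{sec:background}
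Throughout, $\St(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}$ and $n\geq2p$.

\subsection{Metrics and distances}
A tangent vector at $U$ can be written $\Delta=UA+QB$, with $A\in\Skew(p)$, $B\in\mathbb R^{p\times p}$, $Q\in\St(n,p)$ and $Q^TU=0$. For $\beta>0$, the $\beta$-metric is given by $\|\Delta\|_\beta^2=\beta\|A\|^2+\|B\|^2$. The minimal geodesics on $[0,1]$ are the minimizers of the energy $\int_0^1\|\dot\gamma\|_\beta^2$ among curves with the same endpoints. We abbreviate
\[
\tau:=1-2\beta,\qquad \kappa:=1-\frac1{2\beta},\qquad \Omega:=2\beta A,\qquad b:=\|B\|_2 .
\]
Thus $\tau A=-\kappa\Omega$. If $\beta>\frac12$, then $0<\kappa<1$ and $|\tau|=\kappa/(1-\kappa)$.

\subsection{The Riemannian exponential and logarithm}
By \cite{ZH}, see also \cite[Thm.~2.1]{MZM}, the geodesic with initial velocity $\Delta$ is
\begin{equation}\label{eq:geodesic}
\Exp_{\beta,U}(t\Delta)=[U\ Q]\,\gamma(t),\qquad \gamma(t):=e^{tX}Ee^{\tau tA},\qquad X:=\begin{bmatrix}\Omega&-B^T\\B&0\end{bmatrix}.
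\end{equation}
In particular, $\|\dot\gamma(t)\|_2=\|\Delta\|_2$. The logarithm $\Log_{\beta,U}(\tU)$ is the set of initial velocities of the minimal geodesics from $U$ to $\tU$.

\section{State of the art}\label{sec:art}
Given $U$ and $\tU$, choose $Q$ as above such that the columns of $\tU$ lie in the range of $[U\ Q]$. Choose $V_0\in\SO(2p)$ with $V_0E=[U\ Q]^T\tU$. Note that $\|V_0E-E\|_2=\|\tU-U\|_2$. One step of \cite[Alg.~4.1]{MZM} selects $\hA_k\in\Skew(p)$ and computes
\begin{gather}
X_k=\begin{bmatrix}2\beta A_k&-B_k^T\\B_k&C_k\end{bmatrix}:=\log\big(V_k\diag(P_k,I)\big),\qquad P_k:=e^{-\tau\hA_k},\label{eq:log}\\
\Gamma_k-\tfrac1{12}\big(B_kB_k^T\Gamma_k+\Gamma_kB_kB_k^T\big)=-C_k.\label{eq:sylvester}
\end{gather}
It then sets $V_{k+1}=V_k\diag(I,e^{\Gamma_k})$. At a \emph{fixed point}, meaning $C_k=0$ and $A_k=\hA_k$, the vector $\Delta_k:=UA_k+QB_k$ solves the endpoint problem. The \emph{backward} iteration solves the equation $A_k=\hA_k$ at every step. A \emph{pseudo-backward} iteration solves it approximately, and a \emph{forward} iteration predicts $\hA_k$ from the previous step.

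The main theorem of \cite{MZM}, Theorem~4.3 there, concerns the backward iteration with $\beta>\frac14$. It assumes in particular that $\left\|\left[\begin{smallmatrix}A_k&-B_k^T\\B_k&C_k\end{smallmatrix}\right]\right\|_2<\delta$ for all $k$, where $\delta$ obeys five inequalities, one of them being $(1+|\tau|)\delta<1$. It concludes that
\begin{equation}\label{eq:old}
\|C_{k+1}\|_2\leq a\|C_k\|_2+\mathcal O(\|C_k\|_2^2).
\end{equation}
The formula given for $a$ shows that $a\geq(1+|\tau|)^5\delta^4$. As $\delta\to0$, it gives $a\sim\delta^4$ for $\beta=\frac12$ and $a\sim(32+\frac1{36})\delta^4$ for $\beta=1$.

For $\beta=\frac12$ and the simpler step $\Gamma_k=-C_k$, convergence is proved in \cite[Thm.~4.1]{Zim} when $\|U-\tU\|_2<0.0912$. Minimality of a computed geodesic can be certified through the injectivity radius \cite{AM,SMAZ,ZS}, but only for lengths up to at most $\pi$. By comparison, the spectral ball of radius $r_\beta$ contains points at Frobenius distance close to $r_\beta\sqrt p$. The spectral radius $\sqrt2$ is known as the threshold for convexity of bi-invariant distances on the unitary group \cite{LM}, and this gives minimal curves in certain quotients \cite{Lar}. Our arguments do not use that convexity.

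\section{The convergence of the algebraic method for all $\beta$-metrics}\label{sec:main}
Algorithm~\ref{alg} adds a warm start to \eqref{eq:log}--\eqref{eq:sylvester}. During the first $\ell$ steps, the target moves from $U$ to $\tU$. This is the classical idea of continuation \cite{AG,SK}. For $\ell=1$, the backward version is that of \cite{MZM}, with the choice of solution made explicit. We store $P$ and recover $\hA=-\log(P)/\tau$. If $\tau=0$, then $P=I$, and we put $\hA:=A$ and omit all terms that involve variations of $P$.

\begin{algorithm}[ht]
\caption{Algebraic Stiefel logarithm with a warm start of length $\ell\geq1$.}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $Q$ and $V_0$ as in Section~\ref{sec:art}. Set $P_0=R_1=I_p$.
\FOR{$k=1,2,\dots$}
\STATE Set $\sigma=\min(1,k/\ell)$ and $V_k=e^{\sigma\log V_0}\diag(I,R_k)$.
\STATE \emph{Backward:} let $P_k$ be the solution of $A_k=\hA_k$ that is nearest to $P_{k-1}$.\\
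\emph{Pseudo-backward:} obtain $P_k$ from $P_{k-1}$ by $m$ updates $P\leftarrow P\exp(-2\beta\tau\omega(A-\hA))$, evaluating $A$ by \eqref{eq:log} before each of them.
\STATE Compute $A_k,B_k,C_k,\Gamma_k$ by \eqref{eq:log}--\eqref{eq:sylvester}. Set $R_{k+1}=R_ke^{\Gamma_k}$ and $\Delta_k=UA_k+QB_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\beta>0$ and $0<r<r_\beta$. There are constants $c_1,\omega>0$, $q\in(0,1)$ and $m\in\mathbb N$, depending only on $\beta$ and $r$, such that the following holds for all $n\geq2p$, all $U,\tU\in\St(n,p)$ with $\|U-\tU\|_2\leq r$, and all choices of $Q$ and $V_0$.
\begin{enumerate}
\item[(i)] $\Log_{\beta,U}(\tU)$ consists of one vector $\Delta=UA+QB$, and it comes from a fixed point.
\item[(ii)] This fixed point attracts the backward iteration. Its asymptotic rate $\rho$, that is, the spectral radius of the linearized iteration, is at most $q$.
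\item[(iii)] Let $\ell\geq c_1\|\log V_0\|$, which holds whenever $\ell\geq c_1\pi\sqrt{2p}$. Then both versions of Algorithm~\ref{alg} are well defined, and
\[
\|\Delta_k-\Delta\|\leq c_1q^{k-\ell}\qquad\text{for all }k\geq\ell .
\]
\end{enumerate}
\end{thm}

Count each matrix function and Sylvester equation as $\mathcal O(p^3)$ operations. For fixed $\beta$ and $r$, the pseudo-backward version then reaches accuracy $\epsilon$ in $\mathcal O(np^2+p^3(\sqrt p+\log\frac1\epsilon))$ operations. The proof occupies the next three subsections.

\subsection{A set of fixed points that are minimal geodesics}\label{sec:minimal}
Given $(A,B)$, define
\[
\bA:=(1-\beta)A,\qquad\Lambda:=\beta^2A^TA+B^TB,\qquad\Lambda(t):=e^{\beta tA}\Lambda e^{-\beta tA}.
\]
Differentiating $Z(t):=\gamma(t)e^{-t\bA}=e^{tX}Ee^{-\beta tA}$ gives
\begin{equation}\label{eq:Z}
Z^T\dot Z=\beta A,\qquad\ddot Z=-Z\Lambda(t),
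\end{equation}
which is the Euclidean geodesic equation of \cite{EAS}. Since $(XE)^TXE=4\beta^2A^TA+B^TB$, we have
\begin{equation}\label{eq:Lambda}
\|\Lambda\|_2\leq\tfrac14\big(\|X\|_2^2+3b^2\big)\leq\|X\|_2^2 .
\end{equation}
Let $\Phi$ solve $\ddot\Phi=-\Phi\Lambda(t)$ with $\Phi(0)=0$ and $\dot\Phi(0)=I_p$. If $\|\Lambda\|_2<\pi^2$, then $D:=\Phi(1)^{-1}\dot\Phi(1)$ exists and is symmetric, as shown in Appendix~\ref{app}. If also $\beta<1$ and $\|\bA\|_2<\pi$, we set
\[
K:=D+\chi\bA\coth\bA,\qquad\chi:=\frac{\beta}{1-\beta}.
\]
For $A=0$ and $B=tI$, we get $K=(t\cot t+\chi)I$, which vanishes at the conjugate points found in \cite{AM}.

\begin{cond}\label{cond}
A pair $(A,B)\in\Skew(p)\times\mathbb R^{p\times p}$ is admissible if
\begin{enumerate}
\item[(a)] $\|X\|_2<\pi$;
\item[(b)] in case $\beta>\frac12$: $b<b_\beta$, where $b_\beta^2:=\frac6{1+\kappa}$ for $\beta\leq1$ and $b_\beta^2:=8(1-\kappa)$ for $\beta\geq1$;
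\item[(c)] in case $\beta<1$: $\|\bA\|_2<\frac\pi2$ and $K\succ0$.
\end{enumerate}
\end{cond}
The admissible pairs form a bounded open set $\cR$ that contains $0$. For all $\beta>\frac12$, one checks that
\begin{equation}\label{eq:bbeta}
b_\beta^2\leq\frac6{1+\kappa},\qquad b_\beta^2(2-\kappa)^2\leq24(1-\kappa),\qquad b_\beta^2\leq3\ \text{ if }\kappa\geq\tfrac58 .
\end{equation}
Appendix~\ref{app} proves three facts. An admissible geodesic is the only minimal one between its endpoints in $\St(n,p)$ (Lemma~\ref{lem:minimal}). It has $\|\Delta\|_2<4$ (Lemma~\ref{lem:size}). On the boundary of $\cR$, we have $\|\gamma(1)-E\|_2\geq r_\beta$ (Lemma~\ref{lem:boundary}).

\begin{prop}\label{prop:ball}
Each point of $\mathbb B:=\{W\in\St(2p,p)\mid\|W-E\|_2<r_\beta\}$ equals $\gamma(1)$ for exactly one $(A,B)\in\cR$, which depends continuously on the point. If $\|\gamma(1)-E\|_2\leq r<r_\beta$, then $t(A,B)\in\cR$ for $1\leq t\leq s:=1+(r_\beta-r)/4$.
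\end{prop}
\begin{proof}
By Lemma~\ref{lem:minimal}, the map $(A,B)\mapsto\gamma(1)$ is injective on $\cR$. By invariance of domain, it is a homeomorphism onto an open subset of $\St(2p,p)$. By Lemma~\ref{lem:boundary} and the compactness of $\overline\cR$, this subset meets $\mathbb B$ in a relatively closed set, which contains $E$.

It remains to see that $\mathbb B$ is connected. For $V\in\SO(2p)$ and any vector $x$, the spectral theorem shows that
\begin{equation}\label{eq:monotone}
\sigma\mapsto\|(e^{\sigma\log V}-I)x\|\quad\text{is nondecreasing on }[0,1].
\end{equation}
So each point $VE\in\mathbb B$ is joined to $E$ within $\mathbb B$.

Finally, $\|\dot\gamma\|_2<4$ keeps $\gamma(t)$ in $\mathbb B$ for $1\leq t\leq s$. Hence $t(A,B)$ cannot meet $\partial\cR$.
\end{proof}

\begin{rem}
For $\beta\geq1$, Lemma~\ref{lem:minimal} and \eqref{eq:Lambda} need only $\|X\|_2<\pi$. Minimality passes to the limit $\|X\|_2=\pi$. Hence, for $\beta\geq1$, every fixed point is a minimal geodesic, however far apart $U$ and $\tU$ are.
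\end{rem}

\subsection{The linearization at a fixed point}
Consider a fixed point with $(A,B)\in\cR$. We perturb $(P,R)$ to $(Pe^\Theta,Re^\Gamma)$ and put $Y:=\diag(\Theta,\Gamma)$. Then \eqref{eq:log} returns $X':=\log(e^Xe^Y)$, with blocks $2\beta A',B',C'$, and $-\tau\hA=\log(e^{-\tau A}e^\Theta)$. Recall that
\[
\log(e^Xe^Y)=X+\psi(\ad_X)Y+\mathcal O(\|Y\|^2),\qquad\psi(z):=\frac z2+h(z),\qquad h(z):=\frac z2\coth\frac z2 .
\]
The eigenvalues $i\theta$ of $\ad_X$ satisfy $|\theta|<2\pi$. For such arguments,
\begin{gather}
h(i\theta)=1-\sum_{j\geq1}\frac{2\theta^2}{4\pi^2j^2-\theta^2}=1-\frac{\theta^2}{12}-\frac{\theta^4}{720}-\cdots,\label{eq:h}\\
\frac{d}{dt}\frac{h(it\theta)}t=-\frac{|\psi(it\theta)|^2}{t^2}\leq-\frac1{t^2}.\label{eq:hscale}
\end{gather}
All nonconstant terms of the power series in \eqref{eq:h} are nonpositive.

Let $\Pi_1,\Pi_2$ be the projections of $\Skew(2p)$ onto its two diagonal blocks. We define the following operators on $\Skew(p)$:
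\begin{gather*}
\cH_{ij}:=\Pi_ih(\ad_X)\Pi_j,\qquad\cJ:=\cH_{11}+\tfrac{2\beta}\tau h(\tau\ad_A),\\
\cT:=\cH_{22}-\cH_{21}\cJ^{-1}\cH_{12},\qquad\cS\Gamma:=\Gamma-\tfrac1{12}(BB^T\Gamma+\Gamma BB^T).
\end{gather*}
The commutator $[X,Y]$ has diagonal blocks $[\Omega,\Theta]$ and $0$, and lower left block $B\Theta-\Gamma B$. Therefore, to first order,
\begin{equation}\label{eq:linear}
\begin{aligned}
2\beta(A'-\hA)&=\Pi_1\psi(\ad_X)Y+\tfrac{2\beta}\tau\psi(-\tau\ad_A)\Theta=\cJ\Theta+\cH_{12}\Gamma,\\
C'&=\cH_{21}\Theta+\cH_{22}\Gamma .
\end{aligned}
\end{equation}
The backward step thus gives $C'=\cT\Gamma$, and \eqref{eq:sylvester} maps the error $\Gamma$ to $(I-\cS^{-1}\cT)\Gamma$.

The system \eqref{eq:linear} is symmetric because it is a Hessian. For $\beta=\frac12$, this variational view is due to Rentmeesters \cite{Rent}. For any $X'\in\Skew(2p)$ and $\hA\in\Skew(p)$, the curve $t\mapsto e^{tX'}Ee^{\tau t\hA}$ has constant $\beta$-speed $v$, with $v^2=\beta\|2\beta A'+\tau\hA\|^2+\|B'\|^2$. Expanding the square gives
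\begin{equation}\label{eq:energy}
F:=\|X'\|^2+2\beta\tau\|\hA\|^2=2v^2+\|C'\|^2+4\beta^2\tau\|A'-\hA\|^2 .
\end{equation}
For our perturbation, this curve joins $E$ to $\gamma(1)$. Since $\gamma$ is minimal, $2v^2\geq2\|\Delta\|_\beta^2=F(0)$. Moreover, $\frac d{dt}\|\log(e^Xe^{tY})\|^2=2\langle\log(e^Xe^{tY}),Y\rangle$, and likewise for $\|\tau\hA\|^2$. The first-order terms cancel, and $F(Y)=F(0)+\cQ(Y)+\mathcal O(\|Y\|^3)$ with
\[
\cQ(Y):=\langle Y,h(\ad_X)Y\rangle+\tfrac{2\beta}\tau\langle\Theta,h(\tau\ad_A)\Theta\rangle .
\]
The stationary value of $\cQ$ with respect to $\Theta$ is $\langle\Gamma,\cT\Gamma\rangle$.

\begin{lem}\label{lem:hessian}
Let $s>1$ and $t(A,B)\in\cR$ for $1\leq t\leq s$. Put $\varepsilon:=\min(1,\frac1{2\beta})(1-\frac1s)$. Then $\cJ\succeq\varepsilon I$ if $\tau>0$, and $\tau\cJ\succeq I$ if $\tau<0$. For every $\tau$,
\[
\varepsilon I\preceq\cT\preceq2\cS-\varepsilon I .
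\]
\end{lem}
\begin{proof}
A subscript $t$ refers to the pair $t(A,B)$.

\emph{Case $\tau\geq0$.} By \eqref{eq:energy}, $F(Y)\geq F(0)$ at every admissible pair, so $\cQ_s\geq0$. Integrating \eqref{eq:hscale} gives $\cQ(Y)\geq\cQ_s(Y)/s+\varepsilon\|Y\|^2$. Hence $\cJ\succeq\varepsilon I$ and $\cT\succeq\varepsilon I$. By \eqref{eq:h}, $\cT\preceq\cH_{22}\preceq\cS$. Thus $2\cS-\cT\succeq\cT\succeq\varepsilon I$.

\emph{Case $\tau<0$, the operator $\cJ$.} Now $2\beta/\tau=-1/\kappa$. Each summand in \eqref{eq:h} equals $\frac{2\pi j}{2\pi j-\theta}+\frac{2\pi j}{2\pi j+\theta}-2$, so $\theta\mapsto h(i\theta)$ is operator concave. Davis's inequality \cite[Sec.~V.2]{Bhatia} states that, for an operator concave $f$ and a Hermitian $H$, a compression of $f(H)$ is at most $f$ of the compression of $H$. It gives $\cH_{11}\preceq h(\ad_\Omega)$. Integrating \eqref{eq:hscale} over $[\kappa,1]$, we obtain
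\[
-\cJ\succeq\tfrac1\kappa h(\kappa\ad_\Omega)-h(\ad_\Omega)\succeq\big(\tfrac1\kappa-1\big)I=\tfrac1{|\tau|}I .
\]
So $\langle\Gamma,\cT\Gamma\rangle=\max_\Theta\cQ$, and the same holds for each $t\in[1,s]$.

\emph{The lower bound on $\cT$.} Along the local solutions of $A'=\hA$, equation \eqref{eq:energy} gives $F-F(0)\geq\|C'\|^2$. Hence $\cT_t\succeq\cT_t^2$, that is, $0\preceq\cT_t\preceq I$. Fix $\Gamma$ with $\|\Gamma\|=1$, and let $\Theta$ maximize $\cQ_t$. By \eqref{eq:linear}, $\psi(t\kappa\ad_\Omega)\Theta=\kappa\Pi_1\psi(t\ad_X)Y$. As $\Theta$ is stationary, \eqref{eq:hscale} yields
\begin{align*}
-t^2\frac d{dt}\frac{\langle\Gamma,\cT_t\Gamma\rangle}t&=\|\psi(t\ad_X)Y\|^2-\tfrac1\kappa\|\psi(t\kappa\ad_\Omega)\Theta\|^2\\
&\geq(1-\kappa)\|\psi(t\ad_X)Y\|^2\geq1-\kappa .
\end{align*}
Integrating over $[1,s]$ and using $\cT_s\succeq0$ gives $\cT\succeq\varepsilon I$.

\emph{The upper bound on $\cT$.} Put $y:=\|\Gamma B\|^2/6\leq b_\beta^2/(6s^2)$, so that $\langle\Gamma,\cS\Gamma\rangle=1-y$. If $\kappa\geq\frac58$, then $\cT\preceq I$ and \eqref{eq:bbeta} give
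\[
\langle\Gamma,(2\cS-\cT)\Gamma\rangle\geq1-2y\geq1-s^{-2}\geq\varepsilon .
\]
Now let $\kappa\leq\frac58$. The quotient $(1-h(i\kappa\theta))/(\kappa\theta^2)$ increases with $\kappa$ and $|\theta|$. At $(\kappa,\theta)=(\frac58,2\pi)$, it is less than $0.074<\frac1{12}$. We use this for the second term of $\cQ$, and $h(i\theta)\leq1-\theta^2/12$ for the first. The terms $\pm\|[\Omega,\Theta]\|^2/12$ cancel, and
\[
\cQ(Y)\leq1-\Big(\tfrac1{|\tau|}\|\Theta\|^2+\tfrac16\|B\Theta-\Gamma B\|^2\Big).
\]
Since $\|\Gamma B\|\leq\sqrt6\|\Theta\|+\|B\Theta-\Gamma B\|$, the Cauchy--Schwarz inequality bounds the bracket from below by $y/(1+|\tau|)=(1-\kappa)y$. By \eqref{eq:bbeta}, it follows that $\langle\Gamma,(2\cS-\cT)\Gamma\rangle\geq1-(1+\kappa)y\geq1-s^{-2}\geq\varepsilon$.
\end{proof}

\subsection{Linear convergence of the backward and pseudo-backward iterations}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
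In this proof, ``bounded'' and ``fixed'' refer to constants that depend only on $\beta$ and $r$.

\emph{The path of fixed points.} By \eqref{eq:monotone}, each target $e^{\sigma\log V_0}E$ with $0\leq\sigma\leq1$ is within spectral distance $r$ of $E$. Let $(A_\sigma,B_\sigma)\in\cR$ and $s>1$ be given by Proposition~\ref{prop:ball}. By \eqref{eq:geodesic},
\[
e^{X_\sigma}=e^{\sigma\log V_0}\diag(P_\sigma,R_\sigma),\qquad P_\sigma=e^{-\tau A_\sigma},
\]
for some $R_\sigma\in\SO(p)$. So $z_\sigma:=(P_\sigma,R_\sigma)$ is a fixed point for the target $\sigma$. It is continuous in $\sigma$, and $z_0=(I,I)$. Taking $\sigma=1$ and applying Lemma~\ref{lem:minimal} proves (i).

\emph{Uniform regularity.} We have $\|X_\sigma\|_2\leq\pi/s$ and $\|\tau A_\sigma\|_2\leq\pi/s$. Near these points, $\exp$ and $\log$ are Cauchy integrals over contours at a fixed distance from the spectrum. Their derivatives of orders one to three are therefore bounded as multilinear maps in the Frobenius norm, whatever $p$ is. By Lemma~\ref{lem:hessian}, $\varepsilon I\preceq\cS\preceq I$, and both $\cJ$ and the full system \eqref{eq:linear} have bounded inverses.

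The implicit function theorem now has two consequences. First, $z_\sigma$ and $B_\sigma$ are Lipschitz in $\sigma$, with a constant that is a bounded multiple of $\|\log V_0\|$. Second, in the coordinates $(\Theta,\Gamma)$ centered at $z_\sigma$, the equation $A'=\hA$ has exactly one solution $\Theta$ in a fixed ball, for each $\Gamma$ in a fixed ball. This solution is $-\cJ^{-1}\cH_{12}\Gamma+\mathcal O(\|\Gamma\|^2)$. If the current state lies in a smaller fixed ball, it is the solution selected in line~4.

\emph{Contraction.} The differential at $z_\sigma$ of one backward step is
\begin{equation}\label{eq:differential}
(\Theta,\Gamma)\mapsto\big(-\cJ^{-1}\cH_{12}\Gamma,\ (I-\cS^{-1}\cT)\Gamma\big).
\end{equation}
The operator $I-\cS^{-1}\cT$ is self-adjoint for $\langle\cdot,\cS\,\cdot\rangle$. By Lemma~\ref{lem:hessian}, its norm for this inner product is at most $1-\varepsilon$. For a small fixed $\eta>0$, the map \eqref{eq:differential} thus contracts the norm
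\[
|(\Theta,\Gamma)|_\sigma:=\eta\|\Theta\|+\langle\Gamma,\cS\Gamma\rangle^{1/2}
\]
by the factor $1-3\varepsilon/4$.

To first order, one pseudo-backward update multiplies $\Theta+\cJ^{-1}\cH_{12}\Gamma$ by $I-\omega\tau\cJ$. The spectrum of $\tau\cJ$ lies between two fixed positive numbers, so this is a contraction for a small fixed $\omega$. For a large fixed $m$, the differential of the pseudo-backward step is then within $\varepsilon/4$ of \eqref{eq:differential}.

Second derivatives are bounded. Hence there is a fixed $\varrho>0$ such that both versions reduce any error $|\cdot|_\sigma\leq\varrho$ by the factor $q:=1-\varepsilon/4$. This proves (ii).

\emph{Tracking.} By the Lipschitz bounds, increasing $\sigma$ by $1/\ell$ changes the center and the norm so that the error grows by at most $c_2\|\log V_0\|/\ell$, with $c_2$ bounded. This is at most $(1-q)\varrho$ if $c_1\geq c_2/((1-q)\varrho)$. The initial error is zero. By induction, the error is at most $\varrho$ before each step and at most $q\varrho$ after it. For $k\geq\ell$, the target no longer moves, so the error before step $k$ is at most $\varrho q^{k-\ell}$. Since $\|\Delta_k-\Delta\|$ is at most a bounded multiple of this error, (iii) follows after enlarging $c_1$.
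\end{proof}

\subsection{The rate of the backward iteration}
To compare with \eqref{eq:old}, we measure a fixed point by $\delta:=\|L\|_2$, where $L:=\left[\begin{smallmatrix}A&-B^T\\B&0\end{smallmatrix}\right]$. Define
\begin{gather*}
f_\beta(g_1,g_2):=g_1^2+g_2^2+4\beta^2(g_1-g_1^2+g_2-g_2^2)+(26-40\beta)g_1g_2,\\
c_\beta:=\tfrac1{720}\max\Big(40\beta-28,\ \max_{[0,1]^2}f_\beta\Big).
\end{gather*}

\begin{thm}\label{thm:rate}
Let $\beta>0$. A fixed point with $x:=(1+|\tau|)\delta\leq1$ gives the unique logarithm, and the backward iteration has asymptotic rate
\[
\rho\leq\frac{1+2|\tau|}{33}\,x^4 .
\]
For $p\geq4$, the maximum of $\rho$ over all fixed points with a given $\delta$ is $c_\beta\delta^4+\mathcal O(\delta^6)$ as $\delta\to0$, with an error constant that depends only on $\beta$. In particular, $c_{1/2}=\frac1{90}$ and $c_1=\frac1{60}$.
\end{thm}
The first bound is less than $a/16$ whenever \eqref{eq:old} applies.

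\begin{proof}
On $[0,1]$ we have $\|\gamma(t)-E\|_2\leq\delta<r_\beta$. By Lemma~\ref{lem:boundary}, the segment from $0$ to $(A,B)$ stays in $\cR$, so Lemma~\ref{lem:minimal} applies. The rate is the maximum of $|\langle\Gamma,(\cS-\cT)\Gamma\rangle|/\langle\Gamma,\cS\Gamma\rangle$, and
\begin{equation}\label{eq:difference}
\cS-\cT=\Pi_2\big(I+\tfrac1{12}\ad_X^2-h(\ad_X)\big)\Pi_2+\cH_{21}\cJ^{-1}\cH_{12}.
\end{equation}

We have $\|X\|_2\leq x\leq1$. By \eqref{eq:h}, the first term of \eqref{eq:difference} has norm at most $(\frac23-\cot1)x^4$. Also $0\preceq I-h(\ad_X)\preceq(1-\cot1)x^2I$, so the off-diagonal block $\cH_{12}$ has norm at most $\frac12(1-\cot1)x^2$. Next, $\tau\cJ\succeq(\cot1)I$. For $\tau>0$ this follows from $\tau+2\beta=1$, and for $\tau<0$ from Lemma~\ref{lem:hessian}. Since $\cS\succeq\frac56I$, we get
\[
\rho\leq\frac65\Big(\frac23-\cot1+\frac{(1-\cot1)^2}{4\cot1}|\tau|\Big)x^4\leq(0.03+0.06|\tau|)x^4 .
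\]

For the leading term, put $G:=BB^T$. We have $\cJ^{-1}=\tau I+\mathcal O(\delta^2)$ and $\cH_{12}\Gamma=\frac16B^T\Gamma B+\mathcal O(\delta^4\|\Gamma\|)$. So, up to $\mathcal O(\delta^6)$, the operator \eqref{eq:difference} is
\begin{equation}\label{eq:leading}
\Gamma\mapsto\tfrac1{720}\big(W\Gamma+\Gamma W+(6+20\tau)G\Gamma G\big),\qquad W:=G^2+4\beta^2BAA^TB^T .
\end{equation}
The lower right block of $L^4\preceq\delta^2L^TL$ reads $G^2+BAA^TB^T\preceq\delta^2G$. Hence
\[
G^2\preceq W\preceq G^2+4\beta^2(\delta^2G-G^2).
\]
The operator \eqref{eq:leading} is monotone in $W$. Substitute the two bounds and diagonalize $G$, whose eigenvalues are $\delta^2g_i$ with $g_i\in[0,1]$. This places the spectrum of \eqref{eq:leading} between $\min(0,28-40\beta)\delta^4/720$ and $(\max f_\beta)\delta^4/720$.

The choice $A=0$, $B=\delta I$ gives the eigenvalue $(28-40\beta)\delta^4/720$. To obtain the eigenvalue $f_\beta(g_1,g_2)\delta^4/720$, let $J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and take
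\[
A=\delta\diag\big(\sqrt{1-g_1}\,J,\sqrt{1-g_2}\,J\big),\qquad B=\delta\diag\big(\sqrt{g_1},0,\sqrt{g_2},0\big),
\]
padded with zeros. Then $\|L\|_2=\delta$, and the eigenvector is $e_1e_3^T-e_3e_1^T$. As $\cS=I+\mathcal O(\delta^2)$, the claim follows.
\end{proof}

\subsection{The rates of the forward iterations}
The \emph{fixed forward} iteration of \cite{MZM} sets $\hA_{k+1}=A_k$. The \emph{accelerated forward} iteration is the case $\mu=2\beta-1$ of
\begin{equation}\label{eq:accelerated}
\hA_{k+1}=A_k-\tau e^{\mu A_k}(A_k-\hA_k)e^{-\mu A_k}.
\end{equation}

\begin{prop}\label{prop:forward}
Fix $\beta\neq\frac12$, $\mu$ and $p$, and let $\delta\to0$. The linearized fixed forward iteration has spectral radius $\frac{|\tau|}{2\beta}+\mathcal O(\delta)$. For \eqref{eq:accelerated}, the spectral radius is
\[
\frac{|\tau(\mu-\beta)|}{2\beta}\|\ad_A\|_2+\mathcal O(\delta^2),
\]
where $\|\ad_A\|_2$ is the operator norm on $\Skew(p)$.
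\end{prop}
\begin{proof}
Let $\Xi$ be the error in $\hA$. To first order, $\Theta=-\tau\psi(-\tau\ad_A)^{-1}\Xi$. We neglect operators of size $\mathcal O(\delta^2)$. Then \eqref{eq:linear} gives $A'-\hA=-\frac1{2\beta}(I+\frac\tau2\ad_A)\Xi$, and the next error in $\Gamma$ is zero. The fixed forward iteration maps $\Xi$ to $\Xi+(A'-\hA)=-\frac\tau{2\beta}(I+\frac12\ad_A)\Xi$. The iteration \eqref{eq:accelerated} maps it to
\[
\Xi+(2\beta I-\tau\mu\ad_A)(A'-\hA)=\frac{\tau(\mu-\beta)}{2\beta}\ad_A\Xi .
\]
Both operators are normal. By the Bauer--Fike theorem and the continuity of the spectrum, the neglected terms move their eigenvalues by $\mathcal O(\delta^2)$.
\end{proof}

For nearby endpoints, the threshold $\beta=\frac14$ thus belongs to the fixed forward iteration, while \eqref{eq:accelerated} converges locally for every $\beta>0$. Among $\beta\neq\frac12$, the choice $\mu=2\beta-1$ removes the coefficient of $\ad_A$ only for the Euclidean metric. The choice $\mu=\beta$ removes it for all metrics, at the same cost.

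\section{Beyond the radius of convergence}\label{sec:beyond}
For distant endpoints, the behavior of the method changes at $\beta=\frac12$. Part (i) below shows that $r_\beta$ is optimal for $\beta\geq1$. For $\beta=\frac12$, the iteration in part (ii) is that of \cite{Rent,Zim}.

\begin{thm}\label{thm:limit}
Let $n\geq2p$.
\begin{enumerate}
\item[(i)] Let $\beta>\frac12$, $p\geq2$ and $r>2\sin\frac\pi{4\beta}$. There is a nonempty open set of pairs with $\|U-\tU\|_2<r$ for each of which the residual $\|C_k\|+\|A_k-\hA_k\|$ of \eqref{eq:log} has a positive lower bound. This bound holds for all $\hA_k$ and all $V_k\in\SO(2p)$ with $V_kE=V_0E$.
\item[(ii)] Let $\beta\leq\frac12$. Start from $P_0=I$, evaluate \eqref{eq:log}, and set
\[
P_{k+1}=P_k\exp\big(-2\beta\tau(A_k-\hA_k)\big),\qquad V_{k+1}=V_k\diag(I,e^{-C_k}).
\]
For all $U,\tU$ and $V_0$, the residual tends to zero, and
\[
\sum_{k\geq0}\|\Exp_{\beta,U}(\Delta_k)-\tU\|^2\leq2\pi^2p\Big(1+\frac\tau{4\beta^2}\Big).
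\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) If the residual can be made arbitrarily small, then $M:=U^T\tU$ lies in the compact set of all matrices $E^Te^XEe^{\tau A}$ with $X$ as in \eqref{eq:geodesic} and $\|X\|_2\leq\pi$. Let $M$ be a plane rotation by an angle $\varphi\in(\frac\pi{2\beta},\pi)$, and $\tU=UM$. Then $\|U-\tU\|_2=2\sin\frac\varphi2$, so it suffices to show that $M$ is not in this set.

Suppose it is. As $M$ is orthogonal, $e^X$ is block diagonal. So is $X^2=-\arccos^2(\frac12(e^X+e^{-X}))$, which means that $B\Omega=0$. The diagonal and off-diagonal parts of $X$ then commute, and $M=\cos(\sqrt{B^TB})\,e^A$. Hence each singular value of $B$ is $0$ or $\pi$. A right singular vector $x$ for the value $\pi$ would satisfy $Ax=0$ and $Mx=-x$, which is impossible. Thus $M=e^A$ with $\|A\|_2\leq\frac\pi{2\beta}<\varphi$, a contradiction.

(ii) The curve $e^{tX}e^{tY}$ has speed $\|X+Y\|$. Hence $\|\log(e^Xe^Y)\|\leq\|X+Y\|$ for all skew-symmetric $X$ and $Y$. Apply this to both terms of $F_k:=\|X_k\|^2+2\beta\tau\|\hA_k\|^2$, with $\Theta:=-2\beta\tau(A_k-\hA_k)$:
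\begin{align*}
F_{k+1}&\leq\|X_k+\diag(\Theta,-C_k)\|^2+\tfrac{2\beta}\tau\|\Theta-\tau\hA_k\|^2\\
&=F_k-\|C_k\|^2-4\beta^2\tau\|A_k-\hA_k\|^2 .
\end{align*}
The decrements sum to at most $F_0\leq2\pi^2p$. Now $V_0E=e^{X_k}Ee^{\tau\hA_k}$, and $\exp$ is $1$-Lipschitz on skew-symmetric matrices. Therefore $\|\Exp_{\beta,U}(\Delta_k)-\tU\|\leq\|C_k\|+\tau\|A_k-\hA_k\|$. The Cauchy--Schwarz inequality gives the stated bound.
\end{proof}

\section{Conclusion}
For $n\geq2p$ and every $\beta>0$, the warm-started algebraic method computes the Riemannian logarithm whenever $\|U-\tU\|_2<r_\beta$. For $\beta\geq1$ and $p\geq2$, this radius cannot be increased. Three questions remain open here. We do not claim that $\sqrt2$ is the best radius for a given $\beta<1$. We do not know whether the warm start can be omitted in the whole ball. Finally, a practical choice of its length would require explicit constants or numerical experiments.

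\appendix
\section{Intermediate results for Section~\ref{sec:minimal}}\label{app}
Assume $\|\Lambda\|_2<\pi^2$. For a function $W(t)$ with $p$ columns, put
\[
\cI(W):=\int_0^1\big(\|\dot W\|^2-\langle W\Lambda(t),W\rangle\big)\,dt .
\]
By Wirtinger's inequality, $\cI(W)>0$ if $W\neq0$ vanishes at both ends. So $\Phi(1)$ is invertible, because $y^T\Phi(1)=0$ implies $\cI(y^T\Phi)=0$. The Wronskian $\dot\Phi\Phi^T-\Phi\dot\Phi^T$ is constant, hence zero, so $D$ is symmetric. Splitting off the solution $W(1)\Phi(1)^{-1}\Phi(t)$ and integrating by parts gives
\begin{equation}\label{eq:index}
\cI(W)\geq\Tr\big(W(1)DW(1)^T\big)\qquad\text{if }W(0)=0 .
\end{equation}

The first lemma uses a Lagrange multiplier argument familiar from harmonic maps into spheres; compare \cite{SS}. For $\beta<1$, we combine it with the description of the $\beta$-metrics as Cheeger deformations \cite{Ng2}.

\begin{lem}\label{lem:minimal}
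Let $\|\Lambda\|_2<\pi^2$. If $\beta<1$, assume also that $\|\bA\|_2<\pi$ and $K\succ0$. Then $[U\ Q]\gamma$ is the only minimal geodesic of $\St(n,p)$ between its endpoints.
\end{lem}
\begin{proof}
We regard $\gamma$ and $Z$ as curves in $\St(n,p)$ by multiplying with $[U\ Q]$. Let $Z_1=Z+W$ be a curve in $\St(n,p)$ with $W(0)=0$. Then $Z^TW+W^TZ=-W^TW$. By \eqref{eq:Z} and an integration by parts,
\begin{equation}\label{eq:multiplier}
\int_0^1\big(\|\dot Z_1\|^2-\|\dot Z\|^2\big)=\cI(W)+2\langle\dot Z(1),W(1)\rangle .
\end{equation}
Let $\gamma_1$ be a smooth curve with the same endpoints as $\gamma$, and put $A_1(t):=\gamma_1^T\dot\gamma_1$.

If $\beta\geq1$, take $Z_1:=\gamma_1e^{-t\bA}$, so that $W(1)=0$. We have
\[
\|\dot\gamma_1\|_\beta^2=\|\dot Z_1\|^2+(\beta-1)\|A_1-A\|^2-\beta(\beta-1)\|A\|^2 .
\]
So the energy of $\gamma_1$ exceeds that of $\gamma$ by at least $\cI(W)$, which is positive unless $\gamma_1=\gamma$.

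If $\beta<1$, solve $\dot O_1=-(1-\beta)A_1O_1$ with $O_1(0)=I_p$, and take $Z_1:=\gamma_1O_1$. Then
\[
\|\dot\gamma_1\|_\beta^2=\|\dot Z_1\|^2+\chi\|\dot O_1\|^2 .
\]
For $\gamma$ itself, this construction gives $Z$ and $O(t)=e^{-t\bA}$. Put $\Xi:=O_1-O$, so that $W(1)=\gamma(1)\Xi(1)$. Formulas \eqref{eq:index} and \eqref{eq:multiplier} hold for $O$ as well, with $\bA^T\bA$ in place of $\Lambda(t)$ and $\bA\coth\bA$ in place of $D$. The boundary terms cancel, because $\gamma(1)^T\dot Z(1)=\beta O(1)A=-\chi\dot O(1)$. So the excess energy is at least $\Tr(\Xi(1)K\Xi(1)^T)\geq0$. If it vanishes, then $\Xi(1)=0$ and $W(1)=0$. Wirtinger's inequality then forces $\Xi=0$ and $W=0$, that is, $\gamma_1=\gamma$.
\end{proof}

\begin{lem}\label{lem:size}
On $\overline\cR$, we have $b^2\leq6$, $\|\Lambda\|_2<7$ and $\|\Delta\|_2<4$. If $\beta\leq\frac12$, then $b\leq2.1$.
\end{lem}
\begin{proof}
Let $\beta\leq\frac12$ and $(A,B)\in\cR$. Since $\chi\leq1$ and $\bA\coth\bA\preceq I$, we have $D\succ-I$. Take a real unit vector $x$ with $\|Bx\|=b$. Apply \eqref{eq:index} to $W=\sin(\nu t)x^Te^{-\beta tA}$ with $\nu=2.1$:
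\[
(\nu^2-b^2)\int_0^1\sin^2(\nu t)\,dt\geq-\sin\nu\,(\nu\cos\nu+\sin\nu)>0 .
\]
Hence $b<2.1$. For $\beta>\frac12$, the bound $b^2\leq6$ follows from \eqref{eq:bbeta}. The other claims follow from \eqref{eq:Lambda} and from $\|A\|_2\leq\pi$, which is implied by (a) or (c) of Condition~\ref{cond}.
\end{proof}

\begin{lem}\label{lem:boundary}
If $(A,B)\in\partial\cR$, then $\|\gamma(1)-E\|_2\geq r_\beta$.
\end{lem}
\begin{proof}
For $\beta<1$, Lemma~\ref{lem:size} shows that $K$ is defined and continuous near $\overline\cR$. So the inequalities of Condition~\ref{cond} hold weakly, and at least one fails to be strict. For $\frac12<\beta<1$, the bound $\|\bA\|_2<\frac\pi2$ follows from $\|X\|_2\leq\pi$. This leaves five cases.

Put $M:=E^T\gamma(1)$ and $H:=-iX$. The matrix $H$ is Hermitian and $H_{22}=0$. If $\operatorname{Re}x^*Mx\leq0$ for some unit vector $x$, then $\|\gamma(1)-E\|_2\geq\sqrt2$.

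\medskip\noindent\emph{Case 1: $\beta<1$ and $K$ is singular.}
By \eqref{eq:Z}, $\dot\Phi Z^T-\Phi\dot Z^T$ is constant and equal to $E^T$. Multiplying by $Z(1)$ at $t=1$ gives $E^TZ(1)=\Phi(1)(D+\beta A)$. Since $\beta A=\chi\bA$,
\[
M=\Phi(1)\big(Ke^{\bA}-\chi G\big),\qquad G:=\frac{\bA}{\sinh\bA}.
\]
Choose a real unit vector $x$ with $Ke^{\bA}x=0$. Then $x^TMx=-\chi\langle\Phi(1)^Tx,Gx\rangle$, and we show that this inner product is positive.

The matrix $G$ is symmetric with spectrum in $[1,\frac\pi2]$. A positive multiple of it is therefore within spectral distance $\frac{\pi-2}{\pi+2}<0.223$ of $I$. For $\Phi$, let $\nu^2=\frac72$, so that $\|\nu^2I-\Lambda(t)\|_2\leq\nu^2$. We have
\[
\Phi(t)=\frac{\sin\nu t}\nu I+\int_0^t\frac{\sin\nu(t-u)}\nu\,\Phi(u)\big(\nu^2I-\Lambda(u)\big)\,du .
\]
The kernel is nonnegative. So the Neumann series is dominated term by term by the one for $\Lambda=0$, whose sum is $tI$. Hence $\|\Phi(1)-(\sinc\nu)I\|_2\leq1-\sinc\nu$. As $\sinc\nu>0.51$, the matrix $\Phi(1)/\sinc\nu$ is within spectral distance $0.961$ of $I$.

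The vectors $Gx$ and $\Phi(1)^Tx$ thus make angles of at most $\arcsin0.223$ and $\arcsin0.961$ with $x$. These angles sum to less than $\frac\pi2$, because $0.223^2+0.961^2<1$.

\medskip\noindent\emph{Case 2: $\beta\leq\frac12$ and $\|\bA\|_2=\frac\pi2$.}
Take a unit vector $x$ with $Ax=i\|A\|_2x$. Put $\alpha:=\beta\|A\|_2$, $T:=H-\alpha I$, $\hat x:=Ex$ and $b_x:=\|Bx\|$. Since $\tau\|A\|_2=\frac\pi2-\alpha$, we have $\operatorname{Re}x^*Mx=-\hat x^*\sin(T)\hat x$. Moreover, $T\hat x=\alpha\hat x+w$, where $w$ lies in the second block and $\|w\|=b_x$. Hence
\begin{equation}\label{eq:sinT}
\hat x^*\sin(T)\hat x=\alpha\,\hat x^*\sinc(T)\hat x+w^*\sinc(T)\hat x ,
\end{equation}
and it suffices to show that this is positive.

By \eqref{eq:Lambda} and $b\leq2.1$, the number $\lambda:=\|T\hat x\|^2=x^*\Lambda x$ is less than $5.78$. The function $\sinc\sqrt y=\prod_{j\geq1}(1-\frac y{j^2\pi^2})$ is convex and decreasing on $[0,\pi^2]$. For $y\geq\pi^2$, it lies above its tangent at $\pi^2$. It therefore lies above its tangent at $\lambda$ on all of $[0,\infty)$, and
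\[
\hat x^*\sinc(T)\hat x\geq\sinc\sqrt\lambda>0.27 .
\]

For the second term of \eqref{eq:sinT}, let $\Sigma$ and $N$ be the upper left and lower left blocks of $T^2$. We have $N=H_{21}(H_{11}-2\alpha I)$, so $Nx=0$ and $\|N\|_2\leq4\alpha b$. Also, $(\Sigma-\lambda I)x=(B^TB-b_x^2I)x$ has norm at most $d:=b_x\sqrt{b^2-b_x^2}$. The function $y\mapsto\cos(u\sqrt y)$ is $\frac{u^2}2$-Lipschitz on $[0,\infty)$, so
\[
\|N\cos(u\sqrt\Sigma)x\|=\big\|N\big(\cos(u\sqrt\Sigma)-\cos(u\sqrt\lambda)I\big)x\big\|\leq2\alpha bd\,u^2 .
\]
Duhamel's formula reads
\[
\cos(tT)\hat x-E\cos(t\sqrt\Sigma)x=-\int_0^t\frac{\sin((t-u)T)}T\begin{bmatrix}0\\N\cos(u\sqrt\Sigma)x\end{bmatrix}du .
\]
The right-hand side has norm at most $\alpha bd\,t^4/6$. Since $w^*E=0$ and $\sinc T=\int_0^1\cos(tT)\,dt$, we get
\[
|w^*\sinc(T)\hat x|\leq\frac{\alpha b\,b_x^2\sqrt{b^2-b_x^2}}{30}\leq\frac{\alpha b^4}{45\sqrt3}<0.25\,\alpha .
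\]
So \eqref{eq:sinT} is positive.

\medskip\noindent\emph{Case 3: $\beta\leq\frac12$, $K\succ0$ and $\|X\|_2=\pi$.}
This case does not occur. The hypotheses of Lemma~\ref{lem:minimal} are open, so a slightly larger multiple of $(A,B)$ would give a minimal geodesic with $\|X\|_2>\pi$. For that geodesic, apply \eqref{eq:energy} with $X':=\log(e^X)$ and $\hA:=A$. As $\tau\geq0$ and $\|X'\|<\|X\|$, we obtain a curve with the same endpoints and $2v^2\leq F<2\|\Delta\|_\beta^2$. This contradicts minimality.

\medskip\noindent\emph{Case 4: $\beta>\frac12$ and $\|X\|_2=\pi$.}
Let $u=\left[\begin{smallmatrix}v\\w\end{smallmatrix}\right]$ be a unit vector with $Hu=\pi u$. The matrix $N:=\pi I-H_{11}$ has spectrum in $[0,2\pi]$, and $Nv=H_{12}w$ and $H_{21}v=\pi w$. Hence $v^*Nv=\pi\|w\|^2$ and $\|Nv\|^2\leq6\|w\|^2$. Using $\sin y\geq y-y^2/\pi$ on $[0,\pi]$, we find
\[
v^*\cos(H_{11}/2)v=v^*\sin(N/2)v\geq\Big(\frac\pi2-\frac6{4\pi}\Big)\|w\|^2\geq\|w\|^2 .
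\]
For $0\leq\xi\leq\frac12$, put $W_\xi:=e^XEe^{-\xi\Omega}$. As $e^{-X}u=-u$, we have $(E-W_\xi)^Tu=v+e^{\xi\Omega}v$. Since $\cos(\xi H_{11})\succeq\cos(H_{11}/2)$,
\[
\|E-W_\xi\|_2^2\geq2\|v\|^2+2v^*\cos(\xi H_{11})v\geq2 .
\]
If $\beta\leq1$, then $\gamma(1)=W_\kappa$ and we are done.

If $\beta>1$, choose a real unit vector $x$ such that $Ex$ and $W_{1/2}x$ make an angle of at least $\frac\pi2$. The angle between $W_{1/2}x$ and $\gamma(1)x=W_{1/2}e^{-(\kappa-1/2)\Omega}x$ is at most $(\kappa-\frac12)\pi$. So $Ex$ and $\gamma(1)x$ make an angle of at least $(1-\kappa)\pi=\frac\pi{2\beta}$, which is the claim.

\medskip\noindent\emph{Case 5: $\beta>\frac12$ and $b=b_\beta$.}
Up to orthogonal factors, $\gamma(1)-E$ equals $e^{X/2}Ee^{-\kappa\Omega/2}-e^{-X/2}Ee^{\kappa\Omega/2}$. The lower block of $\frac d{dt}e^{tX}E$ is $BE^Te^{tX}E$. So the lower block of this difference is $B\Psi$, where
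\[
\Psi:=\sum_\pm\int_0^{1/2}E^Te^{\pm tX}Ee^{\mp\kappa\Omega/2}\,dt .
\]
Let $x$ be a real unit vector. The curve $[0,1]\ni u\mapsto e^{\pm utX}Ee^{\mp u\kappa\Omega/2}x$ lies on the unit sphere. Its squared speed is $t^2\|By\|^2+(t-\frac\kappa2)^2\|\Omega y\|^2$ for a unit vector $y=y(u)$. Since $\|\Omega y\|^2+\|By\|^2\leq\pi^2$, this is at most
\[
\phi(t):=\pi^2\big(t-\tfrac\kappa2\big)^2+b^2\kappa\max\big(t-\tfrac\kappa4,0\big).
\]
The endpoints of the curve thus have inner product at least $1-\phi(t)/2$. Integrating, and using \eqref{eq:bbeta} and $\pi^2<10$,
\[
x^T\Psi x\geq1-\frac{\pi^2}{24}\big(1-3\kappa(1-\kappa)\big)-\frac{b^2\kappa(2-\kappa)^2}{32}\geq\frac7{12}+\frac{\kappa(1-\kappa)}2\geq\frac7{12}+\frac\zeta4,
\]
where $\zeta:=\min(\kappa,1-\kappa)$. Now $(\frac7{12}+\frac\zeta4)^2=\frac{1+\zeta}3+(\frac1{12}-\frac\zeta4)^2$. Therefore
\[
\|\gamma(1)-E\|_2^2\geq\|B\Psi\|_2^2\geq b_\beta^2\,\frac{1+\zeta}3 .
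\]
For $\beta\leq1$, the right-hand side is $2$. For $\beta\geq1$, we have $\zeta=\frac1{2\beta}$, and the right-hand side is $\frac83\zeta(1+\zeta)$. This is at least $4\sin^2\frac{\pi\zeta}2=r_\beta^2$. Indeed, equality holds at $\zeta=\frac12$, and both $\zeta^{-3/2}\sin^2\frac{\pi\zeta}2$ and $\sqrt\zeta/(1+\zeta)$ increase on $(0,\frac12]$.
\end{proof}

\end{document}
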